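# Sharp Worst-Case Regularization Thresholds for Semi-gradient TD Learning on Independent On-Policy Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-gradient temporal difference (TD) learning can diverge on a finite dataset unless it is regularized. Wu et al. [2026] developed a neural tangent kernel (NTK) theory and an upper confidence bound (UCB) for sufficiently regularized TD, and asked whether regularization on the scale of the noise variance suffices for convergence. For $M$ independent transitions from a stationary Markov chain, features of norm at most one, and horizon $H=1/(1-\gamma)\ge2$, we determine the worst-case amount needed up to absolute constants. At constant failure probability, convergence requires regularization of order $\ln M+\min\{H^{1/2},M^{1/3}\}$. Nonnegativity of the quadratic form defining their UCB requires order $\ln M+\min\{H,M^{1/2}\}$. Convergence therefore persists well after positive definiteness fails. We prove this through a new moment inequality that controls the spectral radius of a sum of independent rank-one matrices. For long horizons and input dimension at least $M^3$, the NTK of a two-layer tanh network attains both polynomial rates. On a fixed dataset, wide networks of this type track their linearization at every regularization factor above the convergence threshold.

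## 1 INTRODUCTION

Optimistic exploration needs a value estimate and a bound on its error. When the estimate comes from semi-gradient TD, both depend on the L2 regularization factor $\beta$. Too little regularization lets training diverge, and too much keeps the estimate near its initialization.

Wu et al. [2026] show that, for large $\beta$, a wide network trained by semi-gradient TD follows its linearization and admits a UCB with an explicit width $u(x)$. For networks with an output bias, their conditions force $\beta\ge\gamma M$ on every dataset of size $M$. The Gaussian process viewpoint instead suggests setting $\beta$ to the noise variance. They leave open whether the factor needed for convergence is of that order.

We settle the worst case of this question for independent on-policy transitions. The population dynamics are stable in this model, so any need for regularization is caused by sampling. For a failure probability $p$, define

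$$L=\min\{M,\ln(M/p)\},\qquad B_{\rm conv}=L+\min\{H^{1/2},M^{1/3}\},\qquad B_{\rm ucb}=L+\min\{H,M^{1/2}\}.\tag{1}$$

We make three contributions. First, for features of norm at most one and $\gamma\ge1/2$, we show that regularization of order $B_{\rm conv}$ is necessary in the worst case, and always sufficient, for convergence with probability $1-p$. The same holds for $B_{\rm ucb}$ and nonnegativity of the quadratic form defining $u^2$. Second, since the gap between these orders rules out a convergence proof through positive definiteness, we prove a spectral radius inequality for random matrices whose operator norm may be far larger. Third, we transfer the results to wide two-layer tanh networks. In particular, we construct a high-dimensional example in which TD converges and $u$ vanishes at an input where the prediction is almost surely wrong.

Sections 2 and 3 cover earlier work and notation. Section 4 proves the lower bounds. Section 5 develops the spectral radius inequality, which Section 6 uses to prove the matching upper bounds. Section 7 treats neural networks, and Section 8 discusses limitations.

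## 2 RELATED WORK

In this section, we place our results within the literature on TD stability and on random matrices.

Population on-policy linear TD is stable because its matrix is positive definite [Tsitsiklis and Van Roy, 1997]. This property can be expressed through a Dirichlet form [Ollivier, 2018, Liu and Olshevsky, 2021], and Equation 8 below is a version of that identity. In general, stability depends only on the eigenvalues [Ghosh and Bellemare, 2020]. Agazzi and Lu [2022] prove convergence of lazily trained nonlinear models, and Settai et al. [2026] give a sufficient regularization level for mean-field networks. Both concern population dynamics.

For finite data, Tagorti and Scherrer [2015] give sample sizes that make the empirical TD matrix invertible in finite dimension. Duan et al. [2021] use our sampling model and obtain optimal estimation rates for the regularized kernel TD fixed point. Our question is whether the dynamics reach that point. Standard concentration shows that $\beta$ of order $\sqrt{M\ln(1/p)}$ suffices, and comparing the empirical covariances of states and next states gives order $H$ times a logarithm. Both arguments establish positive definiteness, so by Theorem 4.1 no refinement of them can reach $B_{\rm conv}$. We know of no earlier matching bounds for either threshold.

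Matrix Bernstein inequalities [Tropp, 2012] and their refinements [Bandeira et al., 2026] control the operator norm. Our auxiliary Lemma 6.2 adapts the creation and annihilation argument of Bandeira et al. [2026, Theorem 1.5] to random signs, and we claim no novelty for its method. Spectral radius bounds are known for matrices with independent entries [Benaych-Georges et al., 2020, Han, 2025], whereas the two vectors in each of our rank-one summands may be arbitrarily dependent. Our proof uses three familiar devices: reduction to irreducible diagrams [Haagerup and Thorbjørnsen, 1999], summation along a spanning tree [Benaych-Georges et al., 2020], and pairs of disjoint spanning structures [Yang et al., 2021]. Mohanty and Rajaraman [2025] also use complex analysis to turn second moments into eigenvalue-free regions.

## 3 PRELIMINARIES

In this section, we define the sampling model, the two thresholds and the network, and we state two results used in the proofs.

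### 3.1 SEMI-GRADIENT TD

An *instance* consists of a Markov kernel $P$, a stationary distribution $\mu$, and a measurable feature map $\phi$ into a separable real Hilbert space with $\|\phi(x)\|\le1$. Its kernel is $\Theta(x,y)=\phi(x)^T\phi(y)$. The data are $M$ independent pairs with $x_i\sim\mu$ and $x_i'\sim P(\cdot|x_i)$, collected in $X$ and $X'$, together with a reward vector $r$.

Let $\phi_i=\phi(x_i)$ and $\psi_i=\phi(x_i)-\gamma\phi(x_i')$ be the rows of $\Phi$ and $\Psi$. Define

$$Z=\Phi^T\Psi=\sum_i\phi_i\psi_i^T,\qquad W=\Psi\Phi^T=\Theta(X,X)-\gamma\Theta(X',X).$$

These have the same nonzero eigenvalues. Write $Z_\beta=Z+\beta I$ and $W_\beta=W+\beta I$. For $\beta>0$, linear semi-gradient TD is the flow $\dot\theta=-Z_\beta\theta+\Phi^Tr$. The squared UCB width of Wu et al. [2026] is

$$u(x)^2=\beta\phi(x)^TZ_\beta^{-1}\phi(x)=\Theta(x,x)-\Theta(x,X)W_\beta^{-1}\big(\Theta(X,x)-\gamma\Theta(X',x)\big).\tag{2}$$

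The two thresholds of a dataset are

$$\beta_{\rm conv}=\max\Big\{0,\,-\min_{\lambda\in\operatorname{spec}W}\operatorname{Re}\lambda\Big\},\qquad\beta_{\rm ucb}=\sup_{\|w\|\le1}\,(-w^TZw).\tag{3}$$

The flow is exponentially stable exactly when $\beta>\beta_{\rm conv}$. When $Z_\beta$ is invertible, the form $w\mapsto\beta w^TZ_\beta^{-1}w$ is nonnegative exactly when $\beta\ge\beta_{\rm ucb}$. Neither threshold depends on the rewards. Since $-s(s-\gamma s')\le1/4$ for $|s'|\le1$, every dataset satisfies

$$\beta_{\rm conv}\le\beta_{\rm ucb}\le M/4.\tag{4}$$

### 3.2 NEURAL NETWORKS

We use the two-layer network

$$f(x;\theta)=b_0+\frac1{\sqrt n}\sum_{l=1}^nv_l\,\sigma\Big(\frac{w_l^Tx}{\sqrt d}+b_l\Big),\qquad\sigma=\tanh,\qquad\theta_0\sim\mathcal N(0,I).$$

Inputs lie in the ball $\|x\|\le\sqrt d$ of $\mathbb R^d$, so that they contribute at order one to the pre-activations. Let $J_t$ be the parameter gradient of $f$ at $\theta_t$, and let $\delta_t=f(X;\theta_t)-r-\gamma f(X';\theta_t)$. Training follows

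$$\dot\theta_t=-J_t(X)^T\delta_t-\beta(\theta_t-\theta_0).$$

The linearization of $f$ at $\theta_0$ is $\bar f$, and its parameters under the same rule are $\bar\theta_t$. By the law of large numbers, $J_0(x)J_0(y)^T$ converges in probability to the NTK

$$\Theta(x,y)=1+\mathbb E[\sigma(z_x)\sigma(z_y)]+(1+x^Ty/d)\,\mathbb E[\sigma'(z_x)\sigma'(z_y)],\tag{5}$$

where $z$ is a centered Gaussian process with covariance $1+x^Ty/d$. Since $\Theta(x,x)\le4$, upper bounds for unit-norm features apply to this kernel after multiplication by four.

The quantities $\sup_x\|J_0(x)\|$ and, for each $x$, $f(x;\theta_0)$ are bounded in probability. The Hessian of $f$ is block diagonal over neurons, with blocks of norm $\mathcal O((1+|v_l|)/\sqrt n)$. On any fixed ball around $\theta_0$, its norm is therefore $\mathcal O_{\mathbb P}(\varepsilon_n)$ uniformly in $x$, where $\varepsilon_n=\sqrt{\ln n/n}$.

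### 3.3 TWO CLASSICAL RESULTS

A *spanning arborescence* of a rooted directed multigraph is a spanning tree whose arcs point away from the root.

**Theorem 3.1** [Edmonds, 1973]. *If every nonempty set of non-root vertices of a finite rooted directed multigraph is entered by at least two arcs, then the graph has two arc-disjoint spanning arborescences.*

**Theorem 3.2** [Tropp, 2012]. *Let $S_i$ be independent $D\times D$ random matrices with $0\preceq S_i\preceq\tau I$ and $\|\sum_i\mathbb ES_i\|\le s$. Then $\mathbb P(\|\sum_iS_i\|\ge t)\le D\exp\big(((e-1)s-t)/\tau\big)$.*

## 4 LOWER BOUNDS ON THE REGULARIZATION FACTOR

In this section, we construct a hard instance for each term of Equation 1.

The main construction has the following informal explanation. A transition's own diagonal entry in $W$ acts as extra regularization and lowers its weight by a relative amount of order $1/\beta$. If this amount depends on the type of transition, on-policy data behave as though they were slightly off-policy. This creates negative curvature of order $M/\beta^2$, which must be offset by $M/H+\beta$. The effect resembles the own-observation bias of instrumental variable estimators [Angrist et al., 1999].

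**Lemma 4.1** (Instability of a Two-Phase Chain). *Consider a kernel on $(0,1)\times\{1,\dots,N\}$, with $N\ge M^3$, of the form*

$$\Theta((\rho,j),(\rho',j'))=\Theta_0(\rho,\rho')+\mathbb 1[j=j']\,\Theta_1(\rho,\rho'),$$

*where $\Theta_0,\Theta_1$ are fixed symmetric $C^2$ functions. Suppose that $\partial_1\Theta_0(\rho_1,\rho_1)\ne0$ and $\Theta_1(\rho_1,\rho_1)>0$ for some $\rho_1$. Suppose also that $\Theta_0$ has rank one or that $H\ge M^{2/3}$. Let $\Lambda=\min\{H^{1/2},M^{1/3}\}$. Then there is a finite chain for which $\beta_{\rm conv}>c\Lambda$ with probability tending to one as $\Lambda\to\infty$, where $c>0$ depends only on $\Theta_0,\Theta_1,\rho_1$.*

*Proof.* See Appendix A.1. □

**Theorem 4.1.** *There are absolute constants $c,M_0>0$ such that, for all $M\ge M_0$, $\gamma\in[1/2,1)$ and $p\in(0,1/2]$, some finite-state instance satisfies $\mathbb P(\beta_{\rm conv}>cB_{\rm conv})>p$, and some finite-state instance satisfies $\mathbb P(\beta_{\rm ucb}>cB_{\rm ucb})>p$.*

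*Proof.* We have $L\le\ln M+\min\{M,\ln(1/p)\}$, so it suffices to treat each term separately. By Equation 4, a lower bound on $\beta_{\rm conv}$ also bounds $\beta_{\rm ucb}$. Any term bounded by an absolute constant is covered by the term $\ln M$.

*The term $\ln M$.* A *gadget* is a pair of states that alternate deterministically and have features $e/4$ and $e$, for a unit vector $e$. A transition from the first state to the second is *upward*, and it contributes $\frac14(\frac14-\gamma)ee^T\preceq-\frac1{16}ee^T$ to $Z$.

Let $m=\lfloor\frac18\log_2M\rfloor$. Take $N=\lfloor M/(2m)\rfloor$ gadgets with orthogonal features, and let $\mu$ be uniform. Then $Z$ is diagonal. For large $M$, each gadget's sample count has mean in $[2m,3m]$ and variance at most $3m$. By Chebyshev's and Markov's inequalities, at least $N/2$ of the counts lie in $[m,4m]$ with probability at least $1-6/m$.

Given the counts, each of these gadgets independently receives only upward transitions with probability at least $2^{-4m}\ge M^{-1/2}$. Hence $\beta_{\rm conv}\ge m/16$ with probability tending to one.

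*The term $\min\{M,\ln(1/p)\}$.* Let $m=\min\{M,\lfloor\frac12\ln(1/p)\rfloor\}$, and assume $m\ge1$. Give one gadget mass $m/M$, and put the remaining mass on an absorbing state with zero feature. The probability of exactly $m$ gadget samples, all upward, is

$$\binom Mm\Big(\frac m{2M}\Big)^m\Big(1-\frac mM\Big)^{M-m}\ge(2e)^{-m}>p.$$

On this event $\beta_{\rm conv}\ge m/16$.

*The term $\min\{H^{1/2},M^{1/3}\}$.* Apply Lemma 4.1 to $\phi(\rho,j)=(\rho e_0+e_j)/\sqrt2$, with orthonormal $e_j$ and $\rho_1=1/2$. Here $\Theta_0=\rho\rho'/2$ has rank one and $\Theta_1=1/2$.

*The term $\min\{H,M^{1/2}\}$.* Let successive states be independent and uniform on $\{1,\dots,M^3\}$, with $\phi(j)=(e_0+e_j)/\sqrt2$. With probability at least $1-2/M$, the $2M$ sampled states are distinct. Set

$$w=te_0+M^{-1/2}\sum_ie_{x_i'},\qquad t=\tfrac14\min\{1,H/\sqrt M\}.$$

Then $\|w\|^2\le2$ and

$$-w^TZw=\frac{Mt}2\Big(\frac\gamma{\sqrt M}-\frac tH\Big)\ge\frac{\min\{H,\sqrt M\}}{32}.\qquad□$$

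Theorem 4.1 shows that no fixed multiple of the noise variance guarantees convergence, even on on-policy data.

## 5 THE SPECTRAL RADIUS OF A SUM OF RANK-ONE MATRICES

In this section, we prove the inequality behind the convergence threshold. Let $(a,b)$ be a random pair of vectors in $\mathbb C^D$, with arbitrary dependence, such that for some $\tau>0$ and $\kappa\ge1$,

$$\|a\|^2,\|b\|^2\le\tau,\qquad M\,\mathbb Ebb^*\preceq I,\qquad M\,\mathbb Eaa^*\preceq\kappa^2I.\tag{6}$$

For independent copies of this pair, let $Y=\sum_{i=1}^M(a_ib_i^*-\mathbb Eab^*)$. The squared norm of $Y$ can be of order $\tau\kappa^2$. We show that its squared spectral radius depends only linearly on $\kappa$.

Let $\pi$ be a partition of $\{1,\dots,m\}$ into $|\pi|$ blocks. A *$\pi$-family* is a sequence of pairs $(a_t,b_t)_{t\le m}$, each distributed as $(a,b)$, in which the subfamilies belonging to different blocks are independent. Nothing is assumed about dependence within a block. A nonempty union of blocks is called *closed*.

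**Lemma 5.1** (Irreducible Products). *Take a $\pi$-family and deterministic matrices $V_0,\dots,V_m$ of norm at most one. Let $\Pi=V_mG_mV_{m-1}\cdots G_1V_0$.*

1. *If $G_t=a_tb_t^*$ for all $t$, and no proper subinterval of $\{1,\dots,m\}$ is closed, then $\|\mathbb E\Pi\|\le\kappa M^{-|\pi|}\tau^{m-|\pi|}$.*
2. *Let $1\le s<m$. If $G_t=a_tb_t^*$ for $t\le s$ and $G_t=b_ta_t^*$ for $t>s$, and no subinterval of $\{1,\dots,s\}$ or of $\{s+1,\dots,m\}$ is closed, then $\|\mathbb E\Pi\|\le M^{-|\pi|}\tau^{m-|\pi|}$.*

*Proof.* Fix deterministic vectors $a_0,a_{m+1}$ of squared norm $\tau$. The scalar $a_{m+1}^*\Pi a_0$ is a product of $m+1$ factors, one containing each $V_t$. Each factor has modulus at most $\tau$.

Form a directed multigraph whose vertices are the blocks and a root, where the root holds positions $0$ and $m+1$. Assign arcs to factors as follows.

- A factor $b_t^*V_{t-1}a_{t-1}$ gives an arc from the vertex of $t-1$ to the vertex of $t$.
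- In case 1, the last factor $a_{m+1}^*V_ma_m$ gives an *exceptional* arc from the root to the vertex of $m$.
- In case 2, a factor $a_{t+1}^*V_tb_t$ with $t>s$ gives an arc from the vertex of $t+1$ to the vertex of $t$. The middle factor $a_{s+1}^*V_sa_s$ gives no arc.

Every nonempty set of blocks is entered by at least two arcs. To see this, split its union into maximal intervals, cutting also between $s$ and $s+1$ in case 2. Each interval receives its own arc from outside the set. In case 2, the hypothesis forces at least two intervals. In case 1, a single interval must be all of $\{1,\dots,m\}$, and the exceptional arc then enters as well. Theorem 3.1 thus gives arc-disjoint spanning arborescences $T_1,T_2$, each with $|\pi|$ arcs.

Write $g_e$ for the factor of an arc $e$. In $\prod_{e\in T_i}|g_e|^2$, the variables of a leaf block appear only in the factor of the arc entering it. Conditional on the other blocks, Equation 6 bounds the expectation of that squared factor by $\tau/M$, or by $\kappa^2\tau/M$ if the arc is exceptional. Removing leaves one at a time gives

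$$\mathbb E\prod_{e\in T_i}|g_e|^2\le(\tau/M)^{|\pi|},$$

with an extra factor $\kappa^2$ if $T_i$ contains the exceptional arc. At most one of the two trees contains it.

Bound the $m+1-2|\pi|$ factors outside the trees by $\tau$, and apply the Cauchy–Schwarz inequality to the two tree products. In case 1 this gives $|a_{m+1}^*\mathbb E\Pi\,a_0|\le\kappa M^{-|\pi|}\tau^{m+1-|\pi|}$. In case 2 it gives the same bound without $\kappa$. Dividing by $\|a_0\|\|a_{m+1}\|=\tau$ proves the lemma. □

**Theorem 5.1.** *Assume Equation 6. If $k\ge1$ is an integer and $q=\tau(\kappa+k)\le1$, then*

$$\mathbb E\|Y^k\|_{HS}^2\le D\,(1024\,q)^k.$$

*Proof.* It suffices to show $\|\mathbb E(Y^*)^kY^k\|\le(1024q)^k$. Number the $2k$ factors from right to left, and call $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$ the two *halves*.

*Expansion.* Expand each factor as a sum over samples. Group the terms by the partition $\pi$ that records which positions use the same sample. Each $\pi$ arises from at most $M^{|\pi|}$ index sequences, all with the same expectation. Because the summands are centered, partitions with a singleton block contribute zero.

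For the other partitions, represent the centering term at each position as the expectation of a fresh independent copy, and multiply out. This produces $2^{2k}$ signed terms. Each is the expectation of a product $G_{2k}\cdots G_1$ over a $\pi$-family.

*Reduction.* Among the remaining positions, choose a minimal closed set $I$ that is consecutive and lies in one half. The product over $I$, including any deterministic matrices between its positions, is independent of the other remaining positions. Replace this product by its expectation and remove $I$. Lemma 5.1(1) bounds that expectation, after taking adjoints if $I$ is in the second half, and after factoring out the norms of the deterministic matrices.

Repeat until no such set exists. Any positions still left meet both halves and satisfy the hypothesis of Lemma 5.1(2).

The removed sets, together with the remainder if it is nonempty, form a partition $\mathcal I$ that depends only on $\pi$. Let $\pi_I$ be the restriction of $\pi$ to $I$. Since $\kappa\ge1$,

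$$M^{|\pi|}\,\|\mathbb E\,G_{2k}\cdots G_1\|\le\prod_{I\in\mathcal I}\kappa\,\tau^{|I|-|\pi_I|}.\tag{7}$$

*Counting.* Each set is consecutive when it is removed, so $\mathcal I$ is noncrossing. There are at most $4^{2k}$ noncrossing partitions of $2k$ points.

Fix $\mathcal I$ and a part $I$ of size $m$. The restriction $\pi_I$ has no singleton, so it has $j\le m/2\le k$ blocks. There are at most $\binom mjj^{m-j}$ such partitions, as one sees by choosing the least element of each block and then assigning the other elements. The total weight of the choices for $\pi_I$ is therefore at most

$$\sum_{1\le j\le m/2}\binom mj\,j\,(\kappa\tau)(j\tau)^{m-j-1}\le\sum_{1\le j\le m/2}\binom mj\,j\,q^{m-j}\le4^mq^{m/2}.$$

The partition $\pi$ is determined by $\mathcal I$ and its restrictions, and the sizes of the parts sum to $2k$. Summing Equation 7 gives

$$\|\mathbb E(Y^*)^kY^k\|\le2^{2k}\cdot4^{2k}\cdot4^{2k}q^k=(1024q)^k.\qquad□$$

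By Markov's inequality, the spectral radius of $Y$ is $\mathcal O\big(\sqrt{\tau(\kappa+\ln(D/p))}\big)$ with probability at least $1-p$, provided this quantity is below a small absolute constant. The logarithm is added to $\kappa$ rather than multiplied by it, which is what makes the next result sharp.

## 6 MATCHING UPPER BOUNDS

In this section, we apply Theorem 5.1 to the TD matrix. We first state two technical lemmas, which remove the dependence on dimension and control the operator norm.

**Lemma 6.1** (Reduction to Polynomial Dimension). *Fix $M$, and consider an event determined by the Gram matrix of the $2M$ sampled features. If it has probability at most $p/2$ for every finite-state instance with feature dimension $D\le8M^3$, then it has probability at most $p$ for every instance.*

*Proof.* See Appendix A.2. □

**Lemma 6.2** (Operator Norm). *Assume Equation 6 with real vectors. If the integer $k\ge\max\{1,\ln D\}$ satisfies $\tau k\le1$, then $\mathbb E\|Y\|^{2k}\le D\,(128\,\tau(\kappa^2+k))^k$.*

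*Proof.* See Appendix A.3. □

**Theorem 6.1.** *There is an absolute constant $C$ such that, for every instance and all $M\ge1$, $\gamma\in(0,1)$ and $p\in(0,1/2]$,*

$$\mathbb P(\beta_{\rm conv}>CB_{\rm conv})\le p,\qquad\mathbb P(\beta_{\rm ucb}>CB_{\rm ucb})\le p.$$

*Proof.* By Equation 4, we may assume $L=\ln(M/p)$. By Lemma 6.1, we may assume $D\le8M^3$ and aim for failure probability $p/2$. Let $k=\lceil\log_2(144M^5/p)\rceil=\mathcal O(L)$. For the two claims, take respectively

$$\beta=2^{15}\big(k+\min\{H^{1/2},M^{1/3}\}\big)\qquad\text{and}\qquad\beta=2^{15}\big(k+\min\{H,M^{1/2}\}\big).$$

We show that the relevant threshold is at most $\beta$. If $\beta>M$, this follows from Equation 4, so assume $\beta\le M$.

*Normalization.* Let $A=\mathbb EZ$. Because $x_i$ and $x_i'$ have the same law,

$$A+A^T=M\,\mathbb E\psi_1\psi_1^T+(1-\gamma^2)M\,\mathbb E\phi_1\phi_1^T.\tag{8}$$

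Set $Q=A+A^T+\beta I$, $a_i=Q^{-1/2}\phi_i$ and $b_i=Q^{-1/2}\psi_i$, so that $Y=Q^{-1/2}(Z-A)Q^{-1/2}$. Equation 8 and the bound $\|\phi\|\le1$ give

$$\beta I\preceq Q,\qquad M\,\mathbb E\psi_1\psi_1^T\preceq Q,\qquad M\,\mathbb E\phi_1\phi_1^T\preceq\min\{H,M/\beta\}\,Q.$$

Hence Equation 6 holds with $\tau=4/\beta$ and $\kappa^2=\min\{H,M/\beta\}\ge1$.

*The convergence threshold.* The first choice of $\beta$ gives $\kappa\le\min\{H^{1/2},M^{1/3}\}$, so $q=\tau(\kappa+k)\le2^{-13}$. For $\operatorname{Re}z>0$, define

$$S(z)=Q^{-1/2}(A+zI)Q^{-1/2},\qquad T(z)=(S(z)^{-1}Y)^k.$$

The inverse exists because $A+A^T\succeq0$, so $T$ is holomorphic. When $\operatorname{Re}z\ge\beta/2$, we have $S(z)+S(z)^*\succeq I$ and thus $\|S(z)^{-1}\|\le2$. The pair $(\frac12S(z)^{-1}a,\,b)$ then also satisfies Equation 6, and Theorem 5.1 yields

$$\mathbb E\|T(z)\|_{HS}^2\le D(4096q)^k\le D2^{-k}.\tag{9}$$

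Suppose that $Z$ has an eigenvalue $-z_0$ with $\operatorname{Re}z_0\ge\beta$. Then $|z_0|\le\|Z\|\le2M$, and

$$Q^{-1/2}(Z+z_0I)Q^{-1/2}=S(z_0)\big(I+S(z_0)^{-1}Y\big)$$

is singular. So $T(z_0)$ has the eigenvalue $(-1)^k$, and $\|T(z_0)\|_{HS}\ge1$.

The unit disc around $z_0$ lies in $\Omega=\{z:\operatorname{Re}z\ge\beta/2,\ |z|\le3M\}$. Since $\|T\|_{HS}^2$ is subharmonic, its area integral over $\Omega$ is at least $\pi$. By Markov's inequality and Equation 9, this has probability at most $9M^2D2^{-k}\le p/2$.

*The UCB threshold.* The second choice of $\beta$ gives $\kappa^2\le\min\{H,M^{1/2}\}$, so $\tau(\kappa^2+k)\le2^{-13}$. Lemma 6.2 yields $\mathbb P(\|Y\|>1/2)\le D16^{-k}\le p/2$. When $\|Y\|\le1/2$,

$$Z+Z^T+\beta I=Q^{1/2}(I+Y+Y^T)Q^{1/2}\succeq0,$$

so $\beta_{\rm ucb}\le\beta/2$. □

Theorems 4.1 and 6.1 determine both worst-case thresholds up to absolute constants, jointly in $M$, $H$ and $p$.

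## 7 CONSEQUENCES FOR WIDE NEURAL NETWORKS

In this section, the thresholds refer to the NTK in Equation 5. We first show that $\beta_{\rm conv}$ is the boundary of the NTK regime.

**Theorem 7.1.** *Fix the transitions and let $n\to\infty$ in the network of Section 3.2.*

1. *If $\beta>\beta_{\rm conv}$ and $r$ is fixed, then $\theta_t$ converges with probability tending to one, and $\sup_{t,x}|f(x;\theta_t)-\bar f(x;\bar\theta_t)|=\mathcal O_{\mathbb P}(\varepsilon_n)$.*
2. *If $0\le\beta<\beta_{\rm conv}$, and $r$ has a density and is independent of $\theta_0$, then $\mathbb P(\sup_t\|\theta_t-\theta_0\|\le R)\to0$ for every $R$.*

*Proof.* See Appendix B. □

The linearization proof of Wu et al. [2026, Appendix B.2] requires $\beta\ge2\gamma\,w^TJ_0(X)^TJ_0(X')w$ for every unit vector $w$. Taking $w$ along the output bias gives $\beta\ge2\gamma M$. On independent on-policy data, Theorems 6.1 and 7.1 reduce this to $\mathcal O(B_{\rm conv})$.

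Similarly, their Theorem 5.1 assumes $\frac12(Z_\beta+Z_\beta^T)\succeq\Phi^T\Phi$, which forces $\beta\ge\gamma M$. Its proof uses only their other hypothesis on $\beta$, namely $\frac12(Z_\beta+Z_\beta^T)\succeq\frac\beta2I$, which says that $\beta\ge2\beta_{\rm ucb}$. By Theorem 6.1, order $B_{\rm ucb}$ suffices for this.

The next theorem shows that the polynomial terms cannot be improved for this network.

**Theorem 7.2.** *There are constants $c,C>0$ such that the following hold for the NTK in Equation 5 whenever $d\ge M^3$, each with probability tending to one as $M\to\infty$.*

1. *If $H\ge M^{2/3}$, then independent on-policy transitions from a suitable finite chain have $\beta_{\rm conv}>cM^{1/3}$.*
2. *Let $H\ge C\sqrt M$, and let successive states be independent and uniform on $\{\sqrt d\,e_j:j\le d\}$. Then $\beta_{\rm conv}=0$. However, for every $0<\beta\le c\sqrt M$ there are inputs $x_-,x_0$ of norm $\sqrt d$, chosen without reference to the rewards, with $u(x_-)^2<0$ and $u(x_0)=0$. Under independent nondegenerate Gaussian reward noise, the infinite-width prediction at $x_0$ almost surely differs from the true value.*

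*Proof.* For part 1, use the inputs $\rho\sqrt d\,e_j$. Equation 5 then has the form required by Lemma 4.1, with smooth $\Theta_0$ and $\Theta_1$. Let $b,g$ be independent standard normal variables, and put $s_\rho(b)=\mathbb E_g\,\sigma(b+\rho g)$. Then

$$\Theta_0(\rho,\rho)=1+\mathbb E\,s_\rho(b)^2+\mathbb E\,s_\rho'(b)^2.$$

This is real analytic in $\rho>0$, since it integrates a bounded function against a nondegenerate bivariate Gaussian density whose covariance is polynomial in $\rho$. It always exceeds $1$ and tends to $1$ as $\rho\to\infty$. It is therefore nonconstant, and its derivative $2\partial_1\Theta_0(\rho,\rho)$ is nonzero at some $\rho_1\in(0,1)$. Jensen's inequality gives $\Theta_1(\rho_1,\rho_1)\ge\rho_1^2\,\mathbb E\sigma'(b+\rho_1g)^2>0$, so Lemma 4.1 applies.

For part 2, write $\Theta(x,y)=F(x^Ty/d)$ on the sphere of radius $\sqrt d$. Expanding $\sigma$ and $\sigma'$ in Hermite polynomials shows that $F$ is a power series with nonnegative coefficients, independent of $d$, with $F(0)>0$ and $F'(0)>0$. With probability at least $1-2/M$, all sampled states are distinct. In that case

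$$W=(F(1)-F(0))I+H^{-1}F(0)\mathbf 1\mathbf 1^T\succ0,$$

so $\beta_{\rm conv}=0$.

Choose an unsampled coordinate $j_*$, and for $s\in[0,1]$ set

$$x(s)=\frac s{\sqrt M}\sum_ix_i+\sqrt{(1-s^2)d}\;e_{j_*}.$$

This input has norm $\sqrt d$. With $t=s/\sqrt M$, Equation 2 becomes

$$u(x(s))^2=F(1)-\frac{MF(t)\,(F(t)-\gamma F(0))}{\beta+F(1)-F(0)+MF(0)/H}.$$

At $s=0$ this exceeds $F(1)-F(0)>0$. At $s=1$ the numerator is at least $\sqrt MF(0)F'(0)$, while the denominator is at most $(c+F(0)/C)\sqrt M+F(1)$. The expression is therefore negative for small $c$ and large $C$ and $M$. Take $x_-=x(1)$, and obtain $x_0$ from the intermediate value theorem.

The limiting prediction at $x_0$ is affine in $r$, with coefficient $\Theta(x_0,X)W_\beta^{-1}$. This is a positive multiple of $\mathbf 1^T$, so the prediction error has a continuous distribution. □

Part 2 lies outside the hypotheses of Wu et al. [2026] and does not contradict their theorem. It shows that those hypotheses cannot be weakened to convergence of TD, whatever constant multiplies $u$.

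## 8 CONCLUSION

For bounded features and independent on-policy transitions, semi-gradient TD has two distinct worst-case regularization thresholds. Beyond a common logarithmic term, convergence needs order $\min\{H^{1/2},M^{1/3}\}$, and nonnegativity of the UCB form needs order $\min\{H,M^{1/2}\}$. Neither is governed by the noise variance. Both are far below the order $M$ required by the existing NTK analysis.

The results have several restrictions. The hard instances depend on $M$, $\gamma$ and $p$, and the neural ones use high-dimensional inputs, so a given problem may need much less regularization. The sampling model also matters: if the data form one whole trajectory, the empirical form of Equation 8 telescopes and gives $\beta_{\rm ucb}\le1/2$. Theorem 7.1 concerns continuous time and a fixed dataset, and it does not quantify the required width. Finally, $\beta_{\rm ucb}$ concerns the specific width in Equation 2, and other confidence bounds may remain valid between the two thresholds.

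A natural next question is how the thresholds change for datasets made of short trajectory segments, which lie between our model and a single trajectory.

## A PROOFS OF TECHNICAL LEMMAS

### A.1 PROOF OF LEMMA 4.1

Write $\omega=|\partial_1\Theta_0(\rho_1,\rho_1)|$ and $\ell=\Theta_1(\rho_1,\rho_1)$. For a constant $\eta\in(0,1)$ to be chosen, set

$$\epsilon=\eta/\Lambda,\qquad t=\eta^2\Lambda,\qquad\rho_2=\rho_1+\epsilon\operatorname{sign}\partial_1\Theta_0(\rho_1,\rho_1).$$

Below, constants in $\mathcal O(\cdot)$ do not depend on $\eta$, and $o(1)$ refers to $\Lambda\to\infty$.

The chain moves from $(\rho_1,j)$ to $(\rho_2,j)$, which we call type 1. It moves from $(\rho_2,j)$ to $(\rho_1,j')$ with $j'$ uniform, which we call type 2. The uniform distribution on these $2N$ states is stationary.

The dataset draws at most $2M$ independent uniform indices, and these are distinct with probability at least $1-2/M$. The type counts $m_1,m_2$ satisfy $|m_1-m_2|\le M^{0.6}$ with probability tending to one. We work on these two events.

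Let $K_{ss'}=\Theta_0(\rho_s,\rho_{s'})$. The vectors in $\mathbb R^M$ that are constant on each type form an invariant subspace of $W$. On it, $W$ acts as

$$\Gamma=\begin{pmatrix}1&-\gamma\\-\gamma&1\end{pmatrix}K\begin{pmatrix}m_1&0\\0&m_2\end{pmatrix}+\begin{pmatrix}\ell_1&0\\0&\ell_2\end{pmatrix},$$

where

$$\ell_1=\Theta_1(\rho_1,\rho_1)-\gamma\Theta_1(\rho_2,\rho_1)=o(1),\qquad\ell_2=\Theta_1(\rho_2,\rho_2)=\ell+o(1).$$

With $g_s=K_{ss}-\gamma K_{12}$,

$$\det(\Gamma+tI)=m_1m_2(1-\gamma^2)\det K+\big[m_1g_1(t+\ell_2)+m_2g_2(t+\ell_1)\big]+(t+\ell_1)(t+\ell_2).$$

Taylor's theorem gives $K_{12}=K_{11}+\omega\epsilon+\mathcal O(\epsilon^2)$ and $K_{22}=K_{11}+2\omega\epsilon+\mathcal O(\epsilon^2)$. Since $1-\gamma\le\Lambda^{-2}$, it follows that

$$g_1=-\omega\epsilon+\mathcal O(\Lambda^{-2}),\qquad g_2=\omega\epsilon+\mathcal O(\Lambda^{-2}),\qquad\det K=\mathcal O(\epsilon^2).$$

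We multiply each of the three terms of the determinant by $\Lambda/M$.

- The first term vanishes if $\Theta_0$ has rank one. Otherwise $H\ge M^{2/3}$ and $\Lambda=M^{1/3}$, so it becomes $\mathcal O(\eta^2M/(H\Lambda))=\mathcal O(\eta^2)$.
- Using $t\le M^{1/3}$, the second becomes
$$\frac{\omega\eta}M\big[(m_2-m_1)t+m_2\ell_1-m_1\ell_2\big]+\mathcal O\Big(\frac{t+1}\Lambda\Big)=-\frac{\omega\ell\eta}2+\mathcal O(\eta^2)+o(1).$$
- Using $\Lambda^3\le M$, the third becomes $\mathcal O(\eta^4)+o(1)$.

For a sufficiently small fixed $\eta$ and all large $\Lambda$, the determinant is negative. A real $2\times2$ matrix with negative determinant has a negative eigenvalue. Hence $W$ has an eigenvalue below $-t$, and $\beta_{\rm conv}>\eta^2\Lambda$. □

### A.2 PROOF OF LEMMA 6.1

Given an instance, draw $2M^2$ independent stationary trajectories of $4M$ states each. Build a new chain whose states are the $8M^3$ pairs (trajectory, time). It advances time by one step, and it returns from the end of each trajectory to the start of that trajectory. Give each new state the feature of the corresponding sampled state. The uniform distribution is stationary, and the features span at most $8M^3$ dimensions.

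Sample $M$ independent stationary transitions from the new chain. Let $\mathcal E$ be the event that they come from distinct trajectories and that none is a return transition. Then

$$\mathbb P(\mathcal E)\ge1-\binom M2\frac1{2M^2}-\frac M{4M}\ge\frac12.$$

The sampled indices are independent of the trajectories. Conditional on $\mathcal E$, the sampled features therefore have the law of a dataset from the original instance. The event in the lemma has probability at most $p/2$ for every realization of the trajectories, so its probability given $\mathcal E$ is at most $p$. □

### A.3 PROOF OF LEMMA 6.2

By symmetrization, $\mathbb E\|Y\|^{2k}\le4^k\,\mathbb E\|\tilde Y\|^{2k}$, where $\tilde Y=\sum_i\epsilon_ia_ib_i^T$ and the $\epsilon_i$ are independent uniform signs. Condition on the vectors, and write $\alpha=\|\sum_ia_ia_i^T\|$ and $\lambda=\|\sum_ib_ib_i^T\|$.

On $L^2(\{\pm1\}^M)$, let $c_i$ delete $\epsilon_i$ from each multilinear monomial that contains it and send the other monomials to zero. Multiplication by $\epsilon_i$ equals $c_i+c_i^*$, and

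$$c_ic_l^*=c_l^*c_i+\mathbb 1[i=l]\,(I-2c_i^*c_i).$$

Let $U$ be an $\mathbb R^D$-valued polynomial of degree at most $k$, and put $U_i=c_iU$. Then $\sum_i\|U_i\|_{L^2}^2\le k\|U\|_{L^2}^2$. For $\mathcal R=\sum_ia_ib_i^T\otimes c_i^*$, the commutation relation gives

$$\|\mathcal RU\|_{L^2}^2\le\tau\lambda\|U\|_{L^2}^2+\mathbb E_\epsilon\sum_{i,l}\langle a_i,a_l\rangle\langle b_i,U_l\rangle\langle U_i,b_l\rangle.$$

The double sum is the inner product of $\mathcal T=\sum_ia_i\otimes b_i\otimes U_i$ with a copy of $\mathcal T$ whose last two factors are exchanged. It is therefore at most $\|\mathcal T\|^2\le\lambda\sum_i\|a_i\|^2\|U_i\|^2$, which has expectation at most $\tau\lambda k\|U\|_{L^2}^2$.

The same calculation applies to $\mathcal R'=\sum_ib_ia_i^T\otimes c_i^*$. Its first term has $\alpha$ in place of $\lambda$, and its tensor is a permutation of $\mathcal T$. On polynomials of degree at most $k$, both operators thus have norm at most $s=\sqrt{\tau(\alpha+(k+1)\lambda)}$. Their adjoints lower the degree and obey the same bound there.

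Multiplication by $\tilde Y$ is $\mathcal R+\mathcal R'^*$, and multiplication by $\tilde Y^T$ is $\mathcal R'+\mathcal R^*$. Applying $k$ alternating factors to each constant basis vector gives

$$\mathbb E_\epsilon\|\tilde Y\|^{2k}\le\mathbb E_\epsilon\operatorname{tr}(\tilde Y^T\tilde Y)^k\le D(2s)^{2k}.$$

By Theorem 3.2, $\lambda$ is stochastically dominated by $2+\tau\ln D+\tau\xi$, where $\xi$ is standard exponential. Hence $\|\lambda\|_{L^k}\le2+2\tau k\le4$, and likewise $\|\alpha\|_{L^k}\le4\kappa^2$. It follows that $\|s^2\|_{L^k}\le8\tau(\kappa^2+k)$, and

$$\mathbb E\|Y\|^{2k}\le D\,16^k\,\mathbb Es^{2k}\le D\,(128\,\tau(\kappa^2+k))^k.\qquad□$$

## B PROOF OF THEOREM 7.1

Let $\Phi_n=J_0(X)$, $\Psi_n=J_0(X)-\gamma J_0(X')$, $Z_n=\Phi_n^T\Psi_n$ and $W_n=\Psi_n\Phi_n^T$. Then $W_n\to W$ in probability. We work on an event of arbitrarily high probability on which the bounds of Section 3.2 hold with fixed constants. The displacement $\Delta_t=\theta_t-\theta_0$ satisfies

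$$\dot\Delta=-(Z_n+\beta I)\Delta-\Phi_n^T\delta_0+h(\Delta),\tag{10}$$

where $h(0)=0$. By the Hessian bound, $h$ and its Jacobian $h'$ are $\mathcal O(\varepsilon_n)$ on every fixed ball. The linearized displacement $\bar\Delta_t=\bar\theta_t-\theta_0$ solves the same equation with $h=0$.

*Part 1.* All eigenvalues of $W_\beta$ have positive real part. There are therefore constants $C$ and $c\in(0,\beta)$ such that $\|e^{-t(W_n+\beta I)}\|\le Ce^{-ct}$ whenever $W_n$ is close enough to $W$. Comparing power series gives

$$e^{-t(Z_n+\beta I)}=e^{-\beta t}I-\Phi_n^T\Big(\int_0^te^{-\beta(t-s)}e^{-s(W_n+\beta I)}\,ds\Big)\Psi_n.$$

So $\|e^{-t(Z_n+\beta I)}\|\le C'e^{-ct}$, and $\sup_t\|\bar\Delta_t\|\le R_0$, with $C'$ and $R_0$ independent of $n$.

Until $\Delta_t$ leaves the ball of radius $R_0+1$, variation of constants gives $\|\Delta_t-\bar\Delta_t\|=\mathcal O(\varepsilon_n)$. For large $n$ it therefore never leaves that ball, and Taylor's theorem gives the bound on the predictions.

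Differentiating Equation 10 gives $\ddot\Delta=(-(Z_n+\beta I)+h'(\Delta))\dot\Delta$. Variation of constants and Grönwall's inequality yield $\|\dot\Delta_t\|=\mathcal O(e^{-ct/2})$ for large $n$. Hence $\theta_t$ converges.

*Part 2.* Choose a unit vector $y$ with $y^*W=\lambda y^*$ and $\operatorname{Re}\lambda<-\beta$. Put $\nu=-(\lambda+\beta)$, so that $\operatorname{Re}\nu>0$ and $\lambda\ne0$.

On the event $\sup_t\|\Delta_t\|\le R$, the scalar $\xi_t=y^*\Psi_n\Delta_t$ is bounded and starts at zero. By Equation 10,

$$\dot\xi_t=\nu\xi_t-\lambda y^*\delta_0+o_{\mathbb P}(1)$$

uniformly in $t$. Multiplying by $e^{-\nu t}$ and integrating over $[0,\infty)$ shows that $y^*\delta_0=o_{\mathbb P}(1)$ on this event.

Since $r$ has a density, $\sup_{z\in\mathbb C}\mathbb P(|y^*r-z|\le s)\to0$ as $s\to0$. Since $r$ is also independent of $\theta_0$, the event has probability tending to zero. □
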